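\documentclass{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Rbb}{\mathbb{R}}
\title{Sharp query bounds for the discrete modulus of continuity
on regular data sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete modulus of continuity describes the regularity of labeled data
without reference to a model, but its definition involves the distances between
all pairs of labels. We determine how many of these distances are needed to
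approximate it within a factor $c$ at every scale. The labels lie in an
arbitrary metric space and are accessed only through their distances. The $N$
data sites are known and quasi-uniform in an Ahlfors regular space, and
computations on the sites are not counted. In the worst case over such sites,
the answer is of order $N^2$ for $c<2$, $N^{3/2}$ for $2\le c<3$, $N\log\log N$
for $c=3$, and $N$ for $c>3$. If the space is geodesic, then for every such set
of sites it is of order $N^2$ for $c<2$, $N\log N$ for $c=2$, and $N$ for $c>2$.
We also find the sharp dependence on $c$. The upper bounds are deterministic,
and the lower bounds hold for adaptive randomized algorithms. For $2\le c<3$,
exponents arbitrarily close to $3/2$ already occur on smooth, disconnected
submanifolds of Euclidean spaces of large dimension. The same example improves
the lower bound $N^{4/3}$ for $2$-hop spanners of unit ball graphs in dimension
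ten and above.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Labeled data can be viewed as a map $f\colon X\to\Ycal$ from a finite metric
space $(X,d)$ of $N$ \emph{data sites} to a metric space of \emph{labels}.
D\"olz and Multerer \cite{DM25} have built an approximation theory for such maps
on the \emph{discrete modulus of continuity}
\begin{equation}\label{eq:omega}
\omega(t):=\max_{x,y\in X:\ d(x,y)\le t}d_\Ycal\big(f(x),f(y)\big),
\qquad t\ge0.
\end{equation}
For instance, piecewise constant interpolation on cells of diameter $t$ has
error at most $\omega(t)$. To use such an estimate as a certificate, one needs
a guaranteed upper bound on $\omega(t)$. Inspecting all pairs is too expensive
for large data sets, whereas the maximum over a selection of pairs is, a priori,
only a lower bound. In this article, we determine what a guarantee costs.

\subsection{Literature review}
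For quasi-uniform sites in Ahlfors regular spaces, \cite[Section~5]{DM25}
evaluates \eqref{eq:omega} on successively coarser subsets, with a stated cost
of $\Ocal(N\log^3N)$. The method is presented as a heuristic and carries no
approximation factor. The subsequent work \cite{DMP26} uses either all pairs or
random minibatches. Neither article gives lower bounds on the cost.

Two numbers derived from $\omega$ are well understood. The Lipschitz constant
$\sup_t\omega(t)/t$ can be approximated within any factor $c>1$ in near-linear
time if $X$ is doubling, see \cite[Section~8]{HM06}. The diameter
$\sup_t\omega(t)$ of the labels can be approximated within the factor $2$ from
$N-1$ distances, while smaller factors require quadratically many, see
\cite{Ind99}. Our bound for $c<2$ is this known fact and is included for
completeness. Counting only distance evaluations is an established cost model,
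see, for example, \cite{KN19}.

The closest techniques come from graph spanners. A \emph{$k$-hop spanner} of a
graph is a subgraph in which the ends of every original edge are joined by at
most $k$ edges. A $k$-hop spanner of the graph of pairs with $d(x,y)\le t$
yields $\omega(t)$ within the factor $k$, for this one value of $t$. We borrow
two devices from that literature: stars linked by one edge per pair of
neighboring cells, compare \cite{DGT22,CT21}, and the splitting of a clique into
groups of square root size from \cite[Corollary~3.2]{BCH25}. For $2$-hop
spanners of unit ball graphs and of semi-algebraic graphs, \cite{BCH25} proves
upper bounds with exponents that tend to $3/2$ with the dimension, and lower
bounds of order $N^{4/3}$. Lower bounds for spanners of the line with few hops,
including $N\log N$ for two hops, are found in \cite{AS87,LMS21}. The use of
graphs without short cycles as obstructions is classical, see \cite{ADD93}, and
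the use of random points and thin slabs goes back to \cite{Cha89}.

These lower bounds concern a graph that is fixed in advance. They do not carry
over to algorithms which react to the labels. Indeed, we obtain linear cost in
a range where no fixed set of pairs can achieve it, see
Remark~\ref{rem:adaptive}.

\subsection{The approach taken}
If $\Ycal$ is arbitrary, a distance that has not been evaluated can only be
bounded through a path of evaluated ones. The factor $c$ limits how many steps
of size about $\omega(t)$ such a path may contain. On the other hand, steps at a
scale $r$ with $\omega(r)\ll\omega(t)$ are almost free. Our algorithms therefore
skip the scales on which $\omega$ hardly grows, and they coarsen the sites only
after it has grown. For the lower bounds, we construct labels for which neither
saving is available, and we exhibit many nearly disjoint sets of pairs, each of
which could conceal a large label distance. We address three questions.
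\begin{enumerate}[label=(Q\arabic*)]
\item\label{Q1} Which factors can be guaranteed, and at what cost, on domains
such as intervals or spheres?
\item\label{Q2} What is the best possible guarantee under the assumptions of
\cite{DM25}, that is, Ahlfors regularity and quasi-uniformity alone?
\item\label{Q3} Do the hard cases also occur for sites in Euclidean space?
\end{enumerate}

\subsection{Contributions}
In all results, the sites are known, the label space is arbitrary, and the cost
is the number of evaluations of $d_\Ycal$. Table~\ref{tab:results} summarizes
the orders for fixed $c$.
\begin{enumerate}[label=(C\arabic*)]
\item For every quasi-uniform set in a geodesic Ahlfors regular space, the
optimal cost for the factor $2+\varepsilon$, $0<\varepsilon\le1$, is of order
\[
\frac N\varepsilon\log\big(1+\min\{\varepsilon\log N,1/\varepsilon\}\big),
\]
and it is of order $N\log N$ for the factor $2$, see
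Corollary~\ref{cor:geodesic}. This answers \ref{Q1}.
\item In the worst case over quasi-uniform sets in Ahlfors regular spaces of any
given dimension, the optimal cost is of order $N^{3/2}$ for all $2\le c<3$. For
the factor $3+\varepsilon$, $\varepsilon\ge0$, it is of order
\[
N\log\big(2+\min\{\log N,1/\varepsilon\}\big),
\]
see Corollary~\ref{cor:worst}. Hence $3$ is the best factor that any method of
cost $N\log^{\Ocal(1)}N$ can guarantee in this generality. This answers
\ref{Q2}.
\item For each integer $n\ge2$, we give a smooth compact $n$-dimensional
submanifold of a Euclidean space, with two components, and quasi-uniform sets on
it for which every factor $c<3$ costs at least of order
$N^{3/2-1/(4n-2)}/\log N$, see Theorem~\ref{thm:euclid}. This answers \ref{Q3}.
It also shows that the exponent in \cite[Theorem~3.3]{BCH25} is optimal.
\end{enumerate}

\begin{table}[htb]
\centering
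\begin{tabular}{|l|c|c|c|c|c|}
\hline
& $1\le c<2$ & $c=2$ & $2<c<3$ & $c=3$ & $c>3$\\\hline
geodesic space, every set & $N^2$ & $N\log N$ & $N$ & $N$ & $N$\\\hline
general space, worst set & $N^2$ & $N^{3/2}$ & $N^{3/2}$ & $N\log\log N$ & $N$\\
\hline
\end{tabular}
\caption{\label{tab:results}Optimal number of label distances for the factor
$c$ on quasi-uniform sites in Ahlfors regular spaces.}
\end{table}

\subsection{Outline}
Section~\ref{sec:setting} fixes the model and the assumptions on the sites.
Section~\ref{sec:upper} contains the algorithms. Lower bounds that hold on every
regular set are proved in Section~\ref{sec:lower}, and the worst sets are
constructed in Section~\ref{sec:worst}. Section~\ref{sec:euclid} treats
Euclidean sites, and Section~\ref{sec:conclusion} discusses the scope of the
results.

\section{Queries and regular data sites}\label{sec:setting}
Let $(X,d)$ be a metric space with $2\le N<\infty$ points. We scale $d$ such
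that the smallest distance between two sites is $1$, and we write $T$ for the
diameter and $B_r(x)$ for closed balls. The labels enter only through the
pseudometric
\[
\delta(x,y):=d_\Ycal\big(f(x),f(y)\big).
\]
Every pseudometric on $X$ arises in this way, with $\Ycal=\ell^\infty$ and
$f(x)=\delta(x,\cdot)$.

\begin{definition}
A \emph{query} is an evaluation of $\delta$ at a pair of sites. A
\emph{$c$-approximation algorithm} knows $(X,d)$, makes queries that may depend
on earlier answers and on random choices, and returns a function
$\widehat\omega$. For every $\delta$, it must satisfy
\[
\widehat\omega(t)\le\omega(t)\le c\,\widehat\omega(t)\quad\text{for all }t\ge0
\]
with probability at least $2/3$. Its cost is the supremum over $\delta$ of the
expected number of queries. We denote the infimum of the costs by $Q(X,c)$.
\end{definition}

Clearly, $Q(X,c)$ is non-increasing in $c$. We state the assumptions on the
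sites intrinsically.

\begin{definition}
Let $n>0$ and $C\ge1$. The set $X$ is \emph{$(n,C)$-regular} if
\[
C^{-1}(1+r)^n\le|B_r(x)|\le C(1+r)^n\quad\text{for all }x\in X,\ 0\le r\le T.
\]
It has \emph{approximate midpoints} if, in addition, for all $x,y\in X$ there is
a $z\in X$ with
\[
\max\{d(x,z),d(z,y)\}\le d(x,y)/2+C.
\]
\end{definition}

For a regular set, the upper bound on $|B_r(x)|$ holds for all $r\ge0$, and
$N\asymp T^n$. Throughout, the constants in $\lesssim$, $\asymp$ and $\Ocal$
depend only on $n$ and $C$, and in particular not on $c$. We set $1/0:=\infty$.

\begin{remark}\label{rem:regular}
This is the setting of \cite[Section~5]{DM25}. Let $X$ have separation distance
$1$ and fill distance at most $H$ in a compact Ahlfors $n$-regular space. The
balls of radius $1/3$ around the sites are disjoint and those of radius $H$
cover the space, so comparing volumes shows that $X$ is regular. If the space is
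geodesic, then the site nearest to a true midpoint is an approximate midpoint.

Conversely, let $X$ be regular. On $X\times\{0,1\}^{\mathbb N}$, let the
distance of $(x,u)$ and $(y,v)$ be $d(x,y)$ if $x\ne y$, and $2^{-i/n}$ if $x=y$
and $u,v$ first differ at position $i$. This compact space is Ahlfors
$n$-regular and contains $X\times\{0\}$ as a quasi-uniform subset, with
constants depending only on $n$ and $C$.
\end{remark}

For $r\ge0$, we fix a maximal subset $X_r\subset X$ whose points have mutual
distances greater than $r/2$. Each site $x$ is assigned to a nearest point
$x^r\in X_r$, so that $d(x,x^r)\le r/2$. The sites assigned to the same point
form an \emph{$r$-cell}, whose diameter is at most $r$. Note that $X_0=X$.

\begin{lemma}[Cardinality of coarsened sets]\label{lem:nets}
Let $X$ be $(n,C)$-regular and $0\le r\le T$.
\begin{enumerate}
\item We have $|X_r|\lesssim N(1+r)^{-n}$, and a ball of radius $s\ge r$ meets
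$\Ocal\big((1+s)^n(1+r)^{-n}\big)$ of the $r$-cells.
\item We have $|X_r\cap B_{4s}(p)|\lesssim|X_r\cap B_s(p)|$ for all $p\in X_r$
and $s\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The balls $B_{r/4}(p)$, $p\in X_r$, are disjoint and contain $\gtrsim(1+r)^n$
sites each. If the cell of $p$ meets $B_s(x)$, then
$B_{r/4}(p)\subset B_{2s}(x)$. This proves the first item. The second item
follows from it for $s\le r$ and is trivial for $s\ge T$. For $r<s<T$, the cells
of the points in $X_r\cap B_s(p)$ cover $B_{s/2}(p)$, and each has
$\lesssim(1+r)^n$ sites. Hence $|X_r\cap B_s(p)|\gtrsim(1+s)^n(1+r)^{-n}$, and
the first item applies again.
\end{proof}

\section{Algorithms with guaranteed accuracy}\label{sec:upper}
In this section, $X$ is $(n,C)$-regular. We set $h:=2$ if $X$ has approximate
midpoints, while $h:=3$ is admissible for every $X$. At any moment of a
computation, let
\[
L(t):=\max\{\delta(x,y):\{x,y\}\text{ has been queried},\ d(x,y)\le t\},
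\qquad\max\emptyset:=0.
\]
Then $L\le\omega$, and further queries can only increase $L$. All our algorithms
are deterministic and return $L$, so it remains to ensure $\omega\le cL$.

\subsection{Queries that do not depend on the labels}
The first result applies the grouping from \cite{BCH25} on all scales. Choosing
nearest sites makes it valid for all $t$ at once.

\begin{theorem}[Factor two on regular sets]\label{thm:upper32}
If $X$ is $(n,C)$-regular, then $Q(X,2)\lesssim N^{3/2}$.
\end{theorem}
\begin{proof}
For each $s=1,2,4,\ldots$ with $s<2T$, split every $s/2$-cell into
$\Ocal(s^{n/2})$ groups of $\Ocal(s^{n/2})$ sites. Query all pairs within a
group. Moreover, query each site together with its nearest site in every group
at distance at most $s$. By Lemma~\ref{lem:nets}, these are $\Ocal(Ns^{n/2})$
queries, and the sum over $s$ is $\Ocal(NT^{n/2})=\Ocal(N^{3/2})$.

Given $x\ne y$, choose $s$ with $s/2<d(x,y)\le s$, and let $z$ be the site
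selected for $x$ in the group of $y$. Both $d(x,z)$ and $d(z,y)$ are at most
$d(x,y)$. Hence $\delta(x,y)\le\delta(x,z)+\delta(z,y)\le2L\big(d(x,y)\big)$.
\end{proof}

The next two lemmas treat limited ranges of $t$ at no more than linear cost.

\begin{lemma}[Approximation near a given scale]\label{lem:window}
Let $0<s\le2T$ and $0\le r\le s/32$. After $\Ocal\big(N(1+r)^{-n}\big)$ suitable
queries, we have
\[
\omega(t)\le hL(t)+2\omega(r)\quad\text{for all }t\in[s/4,s].
\]
\end{lemma}
\begin{proof}
Put $\rho:=s/32$. By Lemma~\ref{lem:nets}, a ball of radius $2s$ meets
$\Ocal(1)$ of the $\rho$-cells, and both $X_r$ and $X_\rho$ have
$\Ocal\big(N(1+r)^{-n}\big)$ points. Let $t\in[s/4,s]$ and $d(x,y)\le t$.

Consider $h=3$. For any two $\rho$-cells at distance at most $s$, possibly
equal, choose a closest pair of sites, one from each cell. Query this pair, and
query each of its two sites together with all points of $X_r$ within distance
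$s/4$. Every $\rho$-cell contains $\Ocal(1)$ chosen sites, so the number of
queries is $\Ocal(|X_\rho|+|X_r|)$. The pair $p,p'$ chosen for the cells of $x$
and $y$ satisfies $d(p,p')\le t$, and $d(x^r,p)$ and $d(p',y^r)$ are at most
$r/2+\rho\le s/4\le t$. The triangle inequality along $x,x^r,p,p',y^r,y$ gives
the claim.

Consider $h=2$. If $s<16C$, then $r\lesssim1$ and we query all $\Ocal(N)$ pairs
at distance at most $s$. Otherwise, we query the $\Ocal(|X_r|)$ pairs in
$X_r\times X_\rho$ at distance at most $s$. For an approximate midpoint $z$ of
$x$ and $y$, both $d(x^r,z^\rho)$ and $d(z^\rho,y^r)$ are at most
$t/2+C+s/32\le t$. Now use the path $x,x^r,z^\rho,y^r,y$.
\end{proof}

\begin{lemma}[Approximation up to the square of a scale]\label{lem:square}
Let $1\le r\le T$. After $\Ocal(N)$ suitable queries, we have
$\omega(t)\le L(t)+2\omega(r)$ for all $t\le r^2$.
\end{lemma}
\begin{proof}
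Query a closest pair of sites for any two $r$-cells at distance at most $r^2$.
There are $\Ocal(Nr^{-n})$ cells with $\Ocal(r^n)$ partners each. If
$d(x,y)\le t\le r^2$ and $p,p'$ is the pair for the cells of $x$ and $y$, then
$d(p,p')\le t$, and the path $x,p,p',y$ gives the claim.
\end{proof}

\subsection{Locating the growth of the modulus}
Algorithm~\ref{alg:scan} searches for a short pair whose label distance exceeds
a threshold $\theta$. It never restarts after finding one, because the regions
that have been checked remain valid for all smaller radii. This is why its cost
does not depend on the number of scales.

\begin{algorithm}[htb]
\caption{\label{alg:scan}Search with a shrinking radius.}
\begin{algorithmic}
\State \textbf{Input:} coarsening scale $r\in[0,T]$, threshold $\theta\ge0$
\State \textbf{Output:} scale $u\in[1,T]\cup\{\infty\}$
\State Set $u=\infty$ and leave all points of $X_r$ unmarked
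\While{some $p\in X_r$ is unmarked}
\For{$z\in X_r$ with $0<d(p,z)<u$, in order of increasing $d(p,z)$}
\State Query $\delta(p,z)$. If $\delta(p,z)>\theta$, set $u=d(p,z)$ and leave
the inner loop
\EndFor
\State Mark all points of $X_r\cap B_{u/2}(p)$
\EndWhile
\State \Return $u$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Cost and output of Algorithm~\ref{alg:scan}]\label{lem:scan}
Algorithm~\ref{alg:scan} makes $\Ocal\big(N(1+r)^{-n}\big)$ queries. If
$u<\infty$, then $L(u)>\theta$. In any case,
\[
\omega(t)\le2\theta+2\omega(r)\quad\text{whenever }t+r<u/2.
\]
\end{lemma}
\begin{proof}
Let $u_p$ be the value of $u$ at the end of the iteration for $p$. This
iteration makes at most $|X_r\cap B_{u_p}(p)|\lesssim|X_r\cap B_{u_p/4}(p)|$
queries, see Lemma~\ref{lem:nets}. A point $p'$ selected later satisfies
$u_{p'}\le u_p$ and $d(p,p')>u_p/2$. Therefore, the balls $B_{u_p/4}(p)$ are
disjoint, and the total number of queries is $\Ocal(|X_r|)$.

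A finite $u$ is the site distance of a queried pair with $\delta>\theta$.
Finally, let $d(x,y)\le t$ and $t+r<u/2$, and let $p$ be a point that marked
$x^r$. Then $d(p,x^r)$ and $d(p,y^r)$ are less than $u_p/2+u/2\le u_p$. All
$z\in X_r$ with $d(p,z)<u_p$ satisfy $\delta(p,z)\le\theta$, so the path
$x,x^r,p,y^r,y$ gives the last claim.
\end{proof}

Now fix $c\in[h,h+1]$ and put $\beta:=(c+2)/4$. We call a scale $s$
\emph{settled} if $\omega(t)\le cL(t)$ for all $t\le s$. A settled scale remains
settled, and the computation is complete once $T$ is settled.

\begin{lemma}[Progress in one round]\label{lem:round}
Let $s\in[1,T)$ be settled, let $0\le\lambda\le L(s)$, and let $0\le r\le s/32$
satisfy $4\omega(r)\le(c-h)\lambda$. With $\Ocal\big(N(1+r)^{-n}\big)$ queries,
we can either settle $T$ or find a settled scale $s'\ge2s$ with
$L(s')\ge\beta\lambda$.
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:scan} with $\theta=\beta\lambda$. For $t\ge s$ with
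$t+r<u/2$, we obtain
\begin{equation}\label{eq:skip}
\omega(t)\le\frac{c+2}2\lambda+\frac{c-h}2\lambda\le c\lambda\le cL(t).
\end{equation}
If $u=\infty$, this settles $T$. Otherwise, set $s':=\max\{u,2s\}\le2T$, so that
$L(s')\ge\beta\lambda$, and apply Lemma~\ref{lem:window} at the scale $s'$. Let
$s<t\le s'$. If $t\ge s'/4$, then $\omega(t)\le hL(t)+(c-h)\lambda\le cL(t)$. If
$t<s'/4$, then $s'=u$ and $t+r<2t<u/2$, so that \eqref{eq:skip} applies.
\end{proof}

\subsection{Coarsening guided by the labels}
\begin{theorem}[Cost of the adaptive algorithm]\label{thm:upper}
Let $X$ be $(n,C)$-regular. Let $h=3$, or let $h=2$ and let $X$ have approximate
midpoints. Then, for $h\le c\le h+1$,
\[
Q(X,c)\lesssim\frac N{c-2}
\log\bigg(1+\min\Big\{(c-2)\log N,\frac1{c-h}\Big\}\bigg),
\]
where the right-hand side is to be read as $N\log N$ for $c=2$.
\end{theorem}
\begin{proof}
Querying the $\Ocal(N)$ pairs at distance $1$ settles $s_0:=1$. We generate
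settled scales $s_1,s_2,\ldots$ until $T$ is settled, and we let $\lambda_k$ be
the value of $L(s_k)$ at the moment when $s_k$ is obtained. Round $k\ge0$
produces $s_{k+1}$ by Lemma~\ref{lem:round}, applied with $\lambda=\lambda_k$
and a settled scale $s\ge s_k$. Thus $s_{k+1}\ge2s_k$ and
$\lambda_{k+1}\ge\beta\lambda_k$. Since $c\le4$, it follows that
\begin{equation}\label{eq:lag}
\omega(s_{k-m})\le c\lambda_{k-m}\le4\beta^{-m}\lambda_k
\quad\text{for }0\le m\le k.
\end{equation}
Note that $\log\beta\asymp c-2$. We give one variant for each term of the
minimum.

\emph{First variant, for $c>h$.} Let $m\ge5$ be the smallest integer with
$\beta^m\ge16/(c-h)$. In round $k$, take $s=s_k$, with $r=0$ for $k<m$ and
$r=s_{k-m}$ for $k\ge m$. The assumptions of Lemma~\ref{lem:round} hold by
\eqref{eq:lag}. As $s_i\ge2^i$, the cost is at most a constant times
\[
N\bigg(m+\sum_{i\ge0}2^{-in}\bigg)
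\lesssim\frac N{c-2}\log\Big(1+\frac1{c-h}\Big).
\]

\emph{Second variant.} Take $r=0$ in all rounds. With $s=s_k$, there are at most
$1+\log_2T$ rounds, which proves the assertion for $c=2$. For $c>2$, let $m$ be
the smallest integer with $\beta^{m-1}\ge8$, so that $m\asymp1/(c-2)$. At the
start of each round $k\ge m-1$, we apply Lemma~\ref{lem:square} at the scale
$s_{k+1-m}$. By \eqref{eq:lag},
\[
\omega(t)\le L(t)+\lambda_k\le2L(t)\quad\text{for }s_k\le t\le s_{k+1-m}^2.
\]
Hence $s=\max\{s_k,s_{k+1-m}^2\}$ is settled, and we use this $s$ in
Lemma~\ref{lem:round}, unless $s\ge T$. Each round still costs $\Ocal(N)$, but
now $s_{k+m}\ge s_k^2$. Together with $s_m\ge2^m$, this gives
$\log_2s_{im}\ge2^{i-1}m$ for $i\ge1$. The number of rounds is therefore at most
$1+\log_2T$ if $\log_2T\le m$, and at most
$m\big(2+\log_2(m^{-1}\log_2T)\big)$ otherwise. In both cases, it is
$\Ocal\big(m\log(1+m^{-1}\log N)\big)$, as required.
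\end{proof}

\section{Lower bounds for every regular set}\label{sec:lower}
\subsection{Cuts}
Fix $c\ge1$ and a metric $\delta$ on $X$, with modulus $\omega$. A \emph{path}
is a sequence of distinct sites. Its \emph{steps} are the pairs of consecutive
sites, and its \emph{$\delta$-length} is the sum of $\delta$ over its steps.

\begin{definition}
A set $F$ of pairs of sites is a \emph{cut} for the sites $x\ne y$ if every path
from $x$ to $y$ of $\delta$-length at most $c\,\omega\big(d(x,y)\big)$ has a
step in $F$.
\end{definition}

\begin{lemma}[Cuts force queries]\label{lem:cut}
Let $F_1,\ldots,F_K$ be cuts such that each pair belongs to at most $\Lambda$ of
them. On the input $\delta$, every $c$-approximation algorithm queries, in
expectation, at least $K/(3\Lambda)$ pairs from their union.
\end{lemma}
\begin{proof}
Let $F$ be a cut for $x,y$, put $t:=d(x,y)$, and choose $R>c\max\delta$. Let
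$\delta'(u,v)$ be the minimum of $R$ and the $\delta$-lengths of all paths from
$u$ to $v$ without a step in $F$. This is a metric. It agrees with $\delta$ on
every pair outside $F$, by the triangle inequality, and it satisfies
$\delta'(x,y)>c\,\omega(t)$. A correct output has $\widehat\omega(t)\le\omega(t)$
for the input $\delta$, but $\widehat\omega(t)>\omega(t)$ for the input
$\delta'$.

Run the algorithm on both inputs with the same random choices. If the run on
$\delta$ queries no pair of $F$, then the two runs coincide and one of them
fails. This has probability at most $2/3$. Hence each $F_i$ is hit with
probability at least $1/3$, and we sum over $i$.
\end{proof}

\begin{corollary}[Elementary lower bounds]\label{cor:trivial}
For every $X$, we have $Q(X,c)\ge N/6$ for all $c\ge1$, and
$Q(X,c)\ge N(N-1)/6$ for $1\le c<2$.
\end{corollary}
\begin{proof}
Let $\delta=1$ on all pairs. The pairs containing a given site form a cut, and
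each pair lies in two of these $N$ cuts. If $c<2$, every single pair is a cut.
\end{proof}

\subsection{Factors close to two}
For the factor $2+\varepsilon$, we use labels whose modulus grows like
$1+\varepsilon\log t$. It grows fast enough that few scales can be skipped, and
slowly enough that even the shortest steps matter up to
$\log t\approx\varepsilon^{-2}$.

\begin{theorem}[Lower bound for the factor $2+\varepsilon$]\label{thm:lower2}
Let $X$ be $(n,C)$-regular. Then $Q(X,2)\gtrsim N\log N$ and, for
$0<\varepsilon\le1$,
\[
Q(X,2+\varepsilon)\gtrsim\frac N\varepsilon
\log\big(1+\min\{\varepsilon\log N,1/\varepsilon\}\big).
\]
\end{theorem}
\begin{proof}
The first bound follows from the second by letting $\varepsilon\to0$. By
Corollary~\ref{cor:trivial}, we may assume that $N$ is large and $\varepsilon$
is small in terms of $n$ and $C$. Fix $\kappa\ge2$ with
$C^{-1}\kappa^n\ge2^nC+1$, and put
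\[
\eta:=12\kappa e^{-1/(2\varepsilon)},\qquad
t_*:=\kappa^{-1}\min\big\{T,e^{1/(4\varepsilon^2)}\big\}.
\]
We may thus assume $\varepsilon,\eta\le1/4$, $\eta^n\le\varepsilon^2$ and
$\log t_*\gtrsim\min\{\log N,\varepsilon^{-2}\}$. Define
\[
\delta(x,y):=1+\varepsilon\log d(x,y)\quad\text{for }x\ne y.
\]
This is a metric, since $a+b\le2ab$ for $a,b\ge1$, and
$\omega\big(d(x,y)\big)=\delta(x,y)$.

\emph{Short paths.} Let $1\le t\le t_*$ and
$I_t:=[t/2,3(\kappa t)^{1+\varepsilon}]$. By the choice of $\kappa$, there are
at least $Nt^n/2$ pairs $\{x,y\}$ with $t<D:=d(x,y)\le\kappa t$. Consider a path
between such $x$ and $y$ of $\delta$-length at most
$(2+\varepsilon)\delta(x,y)$. If its steps have the site distances
$a_1,\ldots,a_p\ge1$, this condition reads
\begin{equation}\label{eq:product}
a_1\cdots a_p\le e^{1+(2-p)/\varepsilon}D^{2+\varepsilon}.
\end{equation}
Let the longest step lead from $u$ to $v$, and put $a:=d(u,v)\ge D/p$.

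If $p\le2$, this step contains $x$ or $y$. Moreover, if $a>D$, the other step
has site distance at least $a-D$, so that $(a-D)^2\le eD^{2+\varepsilon}$. Hence
$D/2\le a\le3D^{1+\varepsilon}$ and $a\in I_t$.

If $p\ge3$, we use $1+\varepsilon\log D\le1/(2\varepsilon)$ in
\eqref{eq:product} and obtain
\begin{equation}\label{eq:near}
\big(1+d(x,u)\big)\big(1+d(y,v)\big)
\le2^{p-1}\frac{a_1\cdots a_p}{a}
\le p2^{p-1}e^{(5/2-p)/\varepsilon}D\le\eta t.
\end{equation}
The first inequality holds because $1+\sum a_i\le\prod(2a_i)$ for any set of
steps, and the last one because the coefficient of $D$ is largest for $p=3$. In
particular, $d(x,u)$ and $d(y,v)$ are at most $t/4$, and again $a\in I_t$.

\emph{Cuts on one scale.} Let $F(x,y)$ consist of the pairs with site distance
in $I_t$ which contain $x$ or $y$, or which can be written as $\{u,v\}$ with the
left-hand side of \eqref{eq:near} at most $\eta t$. We have shown that $F(x,y)$
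is a cut. A fixed pair $\{u,v\}$ satisfies the first condition for $\Ocal(t^n)$
of the pairs $\{x,y\}$. For the second condition, suppose that
$2^i\le1+d(x,u)<2^{i+1}$, where $1\le2^i\le\eta t$. There are $\Ocal(2^{in})$
such sites $x$, and for each of them $\Ocal\big((\eta t2^{-i})^n\big)$ sites
$y$. Summing over $i$ gives at most a constant times
\[
(1+\log t)(\eta t)^n\le\varepsilon^{-2}\eta^nt^n\le t^n
\]
pairs. By Lemma~\ref{lem:cut}, the expected number of queries with site distance
in $I_t$ is $\gtrsim N$.

\emph{Summation over scales.} Set $t_0:=1$ and
$t_{k+1}:=7\kappa^2t_k^{1+\varepsilon}$. The intervals $I_{t_k}$ are disjoint,
and $\log t_k=b\big((1+\varepsilon)^k-1\big)/\varepsilon$ with
$b:=\log(7\kappa^2)$. Thus at least
$\varepsilon^{-1}\log(1+b^{-1}\varepsilon\log t_*)$ indices $k\ge0$ satisfy
$t_k\le t_*$. Each of them contributes $\gtrsim N$ queries on the same input
$\delta$, which proves the theorem.
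\end{proof}

Together with Theorem~\ref{thm:upper} for $h=2$ and
Corollary~\ref{cor:trivial}, this determines the cost on each individual set
with approximate midpoints. By Remark~\ref{rem:regular}, it covers quasi-uniform
sites in geodesic Ahlfors regular spaces, such as intervals, cubes and spheres
with the geodesic distance.

\begin{corollary}[Optimal cost with approximate midpoints]\label{cor:geodesic}
Let $X$ be $(n,C)$-regular with approximate midpoints. Then
\[
Q(X,c)\asymp
\begin{cases}
N^2,&1\le c<2,\\
N\log N,&c=2,\\
N\varepsilon^{-1}\log\big(1+\min\{\varepsilon\log N,1/\varepsilon\}\big),
&c=2+\varepsilon,\ 0<\varepsilon\le1,\\
N,&c\ge3.
\end{cases}
\]
\end{corollary}

\begin{remark}\label{rem:adaptive}
No set of pairs that is fixed in advance achieves linear cost, whatever the
constant $c\ge2$. Let $X=\{1,\ldots,N\}\subset\Rbb$ and suppose that a
$c$-approximation algorithm only queries pairs from a fixed set $E$. For
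$x\ne y$, put $t:=|x-y|$ and $\delta(i,j):=\lceil|i-j|/t\rceil$. By
Lemma~\ref{lem:cut}, the complement of $E$ is not a cut. Hence $E$ contains a
path from $x$ to $y$ with at most $k:=\lfloor c\rfloor$ steps and Euclidean
length at most $c|x-y|$. For fixed $c$, a graph with this property has
$\Omega\big(N\alpha_k(N)\big)$ edges, where $\alpha_k$ is an unbounded function
of the inverse Ackermann hierarchy. This is \cite[Theorem~1.1]{LMS21}, in the
form for arbitrary stretch stated there.
\end{remark}

\section{Worst-case data sites}\label{sec:worst}
Without approximate midpoints, the threshold for near-linear cost moves from $2$
to $3$. Both examples in this section are perturbed binary trees. Let
$X=\{0,1\}^J$, and let the \emph{level} $\ell(x,y)$ of a pair be the largest
position at which $x$ and $y$ differ. A \emph{cluster of level $j$} consists of
$2^j$ sites that agree at all positions beyond $j$. Given $n>0$ and a set
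$\Gamma$ of pairs of level at least $2$, define for $x\ne y$
\begin{equation}\label{eq:tree}
d(x,y):=2^{(\ell(x,y)-1)/n}-\gamma\mathbf 1_\Gamma(\{x,y\}),\qquad
\gamma:=\tfrac12\min\{1,2^{1/n}-1\}.
\end{equation}
Pairs of lower level are strictly closer than pairs of higher level. Within a
level, the pairs in $\Gamma$ are strictly closer than the others. The smallest
distance is $1$. Since the first term in \eqref{eq:tree} is an ultrametric and
$\gamma\le1$, the triangle inequality holds. A ball of radius
$r\in[2^{(j-1)/n},2^{j/n})$, $1\le j\le J$, has between $2^j$ and $2^{j+1}$
sites. Hence $X$ is $(n,C_n)$-regular, with $C_n$ independent of $J$ and
$\Gamma$.

For a power $q\ge2$ of two, we use the $q^2$ points and the $q^2$ non-vertical
lines of the plane $\mathbb F_q^2$. Each point is incident to $q$ lines and each
line to $q$ points. Two points share at most one line, and two lines share at
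most one point.

\subsection{Factors below three}
\begin{lemma}[Cuts for paths with two steps]\label{lem:twostep}
Let $G$ be the graph of all pairs with $d(x,y)\le t$ in a finite metric space
$X$, and let $\Gamma$ be a set of edges of $G$. For each $e\in\Gamma$, let
$F(e)$ contain a step of every path in $G$ that joins the ends of $e$ in at most
two steps. If each pair belongs to at most $\Lambda$ of the sets $F(e)$, then
$Q(X,c)\ge|\Gamma|/(3\Lambda)$ for all $c<3$, and every $2$-hop spanner of $G$
has at least $|\Gamma|/\Lambda$ edges.
\end{lemma}
\begin{proof}
Let $\delta=1$ on the edges of $G$ and $\delta=2$ on all other pairs. This is a
metric with $\omega(t)\le1$. A path of $\delta$-length less than $3$ between the
ends of $e$ is $e$ itself or consists of two edges of $G$. Thus $F(e)$ is a cut,
and Lemma~\ref{lem:cut} applies. A $2$-hop spanner meets every $F(e)$ by
definition.
\end{proof}

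\begin{theorem}[Lower bound for factors below three]\label{thm:lower32}
For every $n>0$ and $N=2\cdot4^i$, $i\ge1$, there is an $(n,C_n)$-regular set
$X$ of $N$ sites with $Q(X,c)\ge(N/2)^{3/2}/6$ for all $c<3$.
\end{theorem}
\begin{proof}
Let $J=2i+1$ and $q=2^i$. Identify the two clusters of level $J-1$ with the
points and the lines, and let $\Gamma$ in \eqref{eq:tree} consist of the $q^3$
incident pairs. If $t$ is their common distance, then $G$ consists of $\Gamma$
and all pairs within one of the two clusters. For a point $a$ on a line $b$, let
$F(\{a,b\})$ contain $\{a,b\}$, the pairs $\{a,a'\}$ with $a'$ on $b$, and the
pairs $\{b,b'\}$ with $b'$ through $a$. Lemma~\ref{lem:twostep} applies with
$\Lambda=2$.
\end{proof}

\subsection{Factors close to three}
For $c=3$, a path may take three steps of size $\omega(t)$, but then it has no
room for any further step. We nest copies of the previous example such that, on
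each of about $\log\log N$ scales, an algorithm must either treat the sites
individually or solve the previous example on the coarsened sites.

\begin{theorem}[Lower bound for the factor $3+\varepsilon$]\label{thm:lower3}
For every $n>0$ and $N=2^J$, $J\ge1$, there is an $(n,C_n)$-regular set $X$ of
$N$ sites such that, for all $\varepsilon\ge0$,
\[
Q(X,3+\varepsilon)\gtrsim N\log\big(2+\min\{\log N,1/\varepsilon\}\big).
\]
\end{theorem}
\begin{proof}
\emph{The sites.} Let $j_0:=1$ and $j_k:=3j_{k-1}+1$, and let $K$ be the largest
index with $j_K\le J$. We call the clusters of level $j_k$ the
\emph{$k$-blocks}. For $1\le k\le K$ and $q:=2^{j_{k-1}}$, a $k$-block consists
of two clusters of level $j_k-1$, and each of these consists of $q^2$ many
$(k-1)$-blocks with $q$ sites. Identify the $(k-1)$-blocks of the first half
with the points of $\mathbb F_q^2$ and those of the second half with the lines.
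Each of these blocks has as many sites as incidences. Hence there is a perfect
matching between the sites of the two halves with exactly one edge for each
incident pair of blocks. Let $\Gamma_k$ be the union of these matchings over all
$k$-blocks, so that $|\Gamma_k|=N/2$. We use \eqref{eq:tree} with
$\Gamma=\Gamma_1\cup\dots\cup\Gamma_K$.

\emph{The labels.} The \emph{stage} of a pair is the smallest $k\le K$ for which
it lies in a $k$-block, or $K+1$ if there is none. For a pair of stage $k$, put
$\delta:=2^{k+1}$ if $1\le k\le K$ and the $(k-1)$-blocks of its sites are a
point and a line which are not incident. Otherwise, put $\delta:=2^k$.

This is a metric. If the three sides of a triangle have the same stage $k$,
their values lie in $[2^k,2^{k+1}]$. If not, two sides have the same stage $k$
and the third lies within a $(k-1)$-block. Then the former have equal values,
which are at least $2^k$, and the latter has a value of at most $2^k$.

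\emph{The cuts.} Let $1\le k\le K$ with $\varepsilon2^k<1$. Let
$\{a,b\}\in\Gamma_k$, where $a$ lies in the point block $P$ and $b$ in the line
block $R$. A pair with site distance at most $d(a,b)$ belongs to $\Gamma_k$ or
has level less than $j_k$. Therefore $\omega\big(d(a,b)\big)=2^k$. Let $F(a,b)$
consist of the following pairs of stage $k$:
\begin{enumerate}[label=(\roman*)]
\item those containing $a$,
\item those between $P$ and $R$,
\item those between $P$ and another point on $R$, or between $R$ and another
line through $P$.
\end{enumerate}
Consider a path from $a$ to $b$ of $\delta$-length at most $(3+\varepsilon)2^k$.
This length is an integer, so it is at most $3\cdot2^k$. The path stays in the
$k$-block of $a$, since leaving and returning would cost at least $4\cdot2^k$.
If its first step has stage $k$, that step is of type (i). Otherwise, the steps
of stage $k$ have total $\delta$-length less than $3\cdot2^k$, and all other
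steps stay within $(k-1)$-blocks. So either there is a single step of stage $k$,
which is of type (ii), or there are two, both of $\delta$-length $2^k$. In the
latter case, the intermediate block is a point on $R$ or a line through $P$, and
one of the two steps is of type (iii). Thus $F(a,b)$ is a cut.

\emph{Counting.} A pair of stage $k$ occurs only in cuts for edges of
$\Gamma_k$. It occurs at most twice as type (i), since $\Gamma_k$ is a matching.
It occurs at most twice as type (ii) or (iii), since every incidence carries one
edge of $\Gamma_k$, two points share at most one line, and two lines share at
most one point. Lemma~\ref{lem:cut} with $\Lambda=4$ gives
\[
Q(X,3+\varepsilon)\ge\frac N{24}\,\big|\{1\le k\le K:\varepsilon2^k<1\}\big|.
\]
As $j_k=(3^{k+1}-1)/2$, we have $K\ge\log_3J-2$. The assertion follows by
combining this with the bound $N/6$ from Corollary~\ref{cor:trivial}.
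\end{proof}

The sizes in Theorems~\ref{thm:lower32} and~\ref{thm:lower3} form geometric
sequences. These theorems and Corollary~\ref{cor:trivial} therefore match the
upper bounds from Theorem~\ref{thm:upper32} and from Theorem~\ref{thm:upper}
with $h=3$.

\begin{corollary}[Optimal cost on regular sets]\label{cor:worst}
Let $n>0$ and $C\ge C_n$. The supremum over all $(n,C)$-regular sets $X$ with at
most $N$ sites satisfies
\[
\sup_XQ(X,c)\asymp
\begin{cases}
N^2,&1\le c<2,\\
N^{3/2},&2\le c<3,\\
N\log\big(2+\min\{\log N,1/(c-3)\}\big),&c\ge3.
\end{cases}
\]
\end{corollary}

\section{Data sites in Euclidean space}\label{sec:euclid}
The metric \eqref{eq:tree} was designed for the lower bound and changes with
$N$. We now obtain almost the same exponent on a fixed manifold with the
Euclidean distance. Incidence is replaced by near orthogonality. The squaring
that turns this relation into a distance threshold is a standard lifting.

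Let $n\ge2$ be an integer. We identify the symmetric matrices of order $n+1$,
equipped with the Frobenius norm, with $\Rbb^{(n+1)(n+2)/2}$ and set
\[
\mathcal P:=\{xx^\intercal:x\in\mathbb S^n\},\qquad
\mathcal M:=\mathcal P\cup(-\mathcal P).
\]
Then $\mathcal M$ consists of two disjoint, smoothly embedded copies of the real
projective space of dimension $n$. In particular, it is Ahlfors $n$-regular. As
$Q$ is invariant under scaling of $d$, we do not normalize the distances in this
section.

\begin{theorem}[Lower bound on a fixed manifold]\label{thm:euclid}
There are quasi-uniform sets $X\subset\mathcal M$ with arbitrarily large
$N=|X|$ such that, for the Euclidean distance and all $c<3$,
\[
Q(X,c)\gtrsim\frac{N^{\frac32-\frac1{4n-2}}}{\log N}.
\]
For a suitable $t$, the same bound holds for the number of edges of every
$2$-hop spanner of the graph of pairs in $X$ at distance at most $t$. All
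constants, including that of quasi-uniformity, depend only on $n$.
\end{theorem}
\begin{proof}
We write $x$ for $xx^\intercal\in\mathcal P$ and denote by $\mu$ the rotation
invariant probability measure on $\mathcal P$. The distances within and between
the components are
\begin{equation}\label{eq:veronese}
\rho(x,y):=\|xx^\intercal-yy^\intercal\|=\sqrt2\,\sin\angle(x,y),\qquad
\|xx^\intercal+yy^\intercal\|=\sqrt{2+2\langle x,y\rangle^2}.
\end{equation}

\emph{Volumes.} For $0<w\le1/2$, let
$S_y:=\{x\in\mathcal P:|\langle x,y\rangle|\le w\}$. Then $\mu(S_y)\asymp w$,
and
\begin{equation}\label{eq:slabs}
\mu(S_x\cap S_{x'})\lesssim\frac{w^2}{\rho(x,x')},\qquad
\mu\big(S_y\cap B_r(x)\big)\lesssim wr^{n-1}\quad\text{for }x\in S_y.
\end{equation}
To see this, recall that the measure of a set is proportional to the volume of
the double cone over it in the unit ball of $\Rbb^{n+1}$. In the first case, the
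cone projects into a parallelogram of area $4w^2/\sin\angle(x,x')$ in the span
of $x$ and $x'$. In the second case, the component of $y$ orthogonal to $x$ has
norm at least $1/2$. Hence each section of the cone orthogonal to $x$ lies in
the intersection of an $n$-dimensional ball of radius $r$ with a slab of width
$4w$.

\emph{The sites.} For small $\sigma>0$, let $z_1,\ldots,z_M$ be a maximal
$\sigma$-separated subset of $\mathcal P$, so that $M\asymp\sigma^{-n}$. Let $U$
be a uniformly distributed rotation. Given $U$, choose
$a_i\in B_{\sigma/4}(z_i)$ and $b_i\in B_{\sigma/4}(Uz_i)$ independently and
uniformly with respect to $\mu$. Put $A:=\{a_i\}$, $B:=\{b_i\}$ and
$X:=A\cup(-B)$, and let $b\in B$ also denote the site $-bb^\intercal$. For every
outcome, $X$ has $N=2M$ sites, separation distance at least $\sigma/2$ and fill
distance at most $5\sigma/4$, so it is quasi-uniform. We choose
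\begin{equation}\label{eq:parameters}
r:=M^{-\frac1{2n-1}},\qquad w:=M^{-\frac n{2n-1}},\qquad\text{so that}\quad
\frac{Mw^2}r=Mwr^{n-1}=1.
\end{equation}
By \eqref{eq:veronese}, the graph $G$ for $t:=\sqrt{2+2w^2}$ consists of all
pairs within a component and of
$\Gamma:=\{\{a,b\}:a\in A,\ b\in B,\ a\in S_b\}$. Each $b_j$ has the
distribution $\mu$ and is independent of $A$. Hence
$\mathbb E|\Gamma|\asymp M^2w$.

\emph{The cuts.} For $\{a,b\}\in\Gamma$, let $F(\{a,b\})$ contain $\{a,b\}$. For
every other $a'\in A\cap S_b$, add $\{a,a'\}$ if $\rho(a,a')>r$, and $\{a',b\}$
otherwise. For every other $b'\in B\cap S_a$, add $\{b,b'\}$ if $\rho(b,b')>r$,
and $\{a,b'\}$ otherwise. These sets meet all paths considered in
Lemma~\ref{lem:twostep}.

A pair $\{a,a'\}$ occurs in them only if $\rho(a,a')>r$, and then at most
$2|B\cap S_a\cap S_{a'}|$ times. The same holds with $A$ and $B$ exchanged. A
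pair $\{a,b\}$ occurs only if it belongs to $\Gamma$, and then at most
\[
|A\cap S_b\cap B_r(a)|+|B\cap S_a\cap B_r(b)|
\]
times. Condition on $U$ and on the two sites of the pair. Apart from these
sites, each of the above cardinalities is a sum $Z$ of independent Bernoulli
variables. The sampling balls of one component are disjoint and have measure
$\gtrsim1/M$, so the expected number of the remaining sites in a set $S$ is
$\Ocal\big(M\mu(S)\big)$. By \eqref{eq:slabs} and \eqref{eq:parameters}, we get
$\mathbb EZ=\Ocal(1)$. Now $\mathbb P(Z\ge k)\le(\mathbb EZ)^k/k!$, which is at
most $M^{-5}$ for $k=\lceil\log M\rceil$ and large $M$.

By a union bound over $\Ocal(M^2)$ pairs, Lemma~\ref{lem:twostep} applies with
$\Lambda=\Ocal(\log M)$ outside an event of probability $\Ocal(M^{-3})$. This
event contributes $\Ocal(M^{-1})$ to $\mathbb E|\Gamma|$. Hence some outcome has
both $\Lambda=\Ocal(\log M)$ and
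$|\Gamma|\gtrsim M^2w=M^{3/2-1/(4n-2)}$, which proves both assertions.
\end{proof}

\begin{remark}
The graph $G$ is an intersection graph of congruent balls. For $n=3$, the
theorem gives $N^{7/5}/\log N$ edges in $\Rbb^{10}$, whereas the lower bound in
\cite{BCH25} is $N^{4/3}$ in every dimension from five on.

Moreover, \cite[Theorem~3.3]{BCH25} concerns graphs formed by a clique of points
in $\Rbb^D$ and their incidences with semi-algebraic sets of bounded complexity.
It provides $2$-hop spanners with at most a constant times
$N^{3/2-1/(4D-2)+\xi}$ edges, for any fixed $\xi>0$. Without its edges inside
$B$, the graph $G$ is of this form with $D=n$, since $S_b$ is given by one
quadratic inequality in an affine chart containing $A$. Adding a star on $B$
turns a $2$-hop spanner of that graph into one of $G$. Thus the exponent
$3/2-1/(4D-2)$ is optimal for every $D\ge2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
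We have determined, up to constants independent of $N$ and $c$, how many label
distances are needed to approximate the discrete modulus of continuity. The
answer holds in the worst case over regular sets of sites, and for each
individual regular set with approximate midpoints. Near-linear cost is possible
precisely from the factor $3$ on in the first case, and from the factor $2$ on
in the second. Above these thresholds, coarsening that follows the observed
growth of the modulus achieves linear cost.

The lower bounds use arbitrary metric labels, and we make no such claim for
labels in $\Rbb$ or in a Hilbert space. The examples of
Sections~\ref{sec:worst} and~\ref{sec:euclid} also rely on the requirement that
$\omega$ be approximated at the exact argument $t$. The upper bounds count label
distances only, and not the work of finding cells and closest pairs among the
sites. The corresponding thresholds for Hilbert space labels, and the optimal
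exponent for $2\le c<3$ in a Euclidean space of given dimension, are not
determined here.

\begin{thebibliography}{99}
\bibitem{AS87}
N.~Alon and B.~Schieber.
Optimal preprocessing for answering on-line product queries.
Technical report, Tel Aviv University, 1987.

\bibitem{ADD93}
I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares.
On sparse spanners of weighted graphs.
\emph{Discrete Comput. Geom.}, 9:81--100, 1993.

\bibitem{BCH25}
S.~Bhore, T.~M. Chan, Z.~Huang, S.~Smorodinsky, and C.~D. T\'oth.
Sparse bounded hop-spanners for geometric intersection graphs.
arXiv:2504.05861, 2025.

\bibitem{Cha89}
B.~Chazelle.
Lower bounds on the complexity of polytope range searching.
\emph{J. Amer. Math. Soc.}, 2:637--666, 1989.

\bibitem{CT21}
J.~B. Conroy and C.~D. T\'oth.
Hop-spanners for geometric intersection graphs.
arXiv:2112.07158, 2021.

\bibitem{DM25}
J.~D\"olz and M.~Multerer.
Data-intrinsic approximation in metric spaces.
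arXiv:2510.13496, 2025.

\bibitem{DMP26}
J.~D\"olz, M.~Multerer, and M.~Palma.
Beyond Lipschitz: Data-driven robustness via discrete modulus of continuity.
arXiv:2605.28729, 2026.

\bibitem{DGT22}
A.~Dumitrescu, A.~Ghosh, and C.~D. T\'oth.
Sparse hop spanners for unit disk graphs.
\emph{Comput. Geom.}, 100, 2022.

\bibitem{HM06}
S.~Har-Peled and M.~Mendel.
Fast construction of nets in low-dimensional metrics and their applications.
\emph{SIAM J. Comput.}, 35:1148--1184, 2006.

\bibitem{Ind99}
P.~Indyk.
Sublinear time algorithms for metric space problems.
In \emph{Proc. 31st ACM Symposium on Theory of Computing}, 1999.

\bibitem{KN19}
M.~Kerber and A.~Nigmetov.
Metric spaces with expensive distances.
arXiv:1901.08805, 2019.

\bibitem{LMS21}
H.~Le, L.~Milenkovi\'c, and S.~Solomon.
Sparse Euclidean spanners with tiny diameter: A tight lower bound.
In \emph{Proc. 38th Symposium on Computational Geometry}, 2022.
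arXiv:2112.09124.
\end{thebibliography}
\end{document}
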